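# Learn from the cousins of your cousins: Recovering random hierarchies from $vm^{(3+\alpha)/2}$ samples

Claude

*Autonomous unpublished manuscript*

## Abstract

The Random Hierarchy Model generates sentences from a depth-$L$ tree of hidden symbols, with $v$ symbols per level and $m$ random production rules per symbol. Korchinski, Favero and Wyart proved that a learner predicting its own latents recovers the tree below the root from $\widetilde O(vm^3)$ unlabeled sentences, assuming a balanced, separated grammar and a stable clustering routine. How far can the exponent $3$ be lowered? Put $\alpha=\min\{1,\log m/\log v\}$. We give a polynomial-time algorithm that recovers the same hierarchy exactly from $\widetilde O(vm^{(3+\alpha)/2})$ sentences. Every property of the grammar that it uses is proved to hold with high probability. The exponent never exceeds $2$, and it decreases to $3/2$ as the vocabulary grows. The algorithm describes a tuple by a tree of co-occurrences assembled from different sentences. For $m\le v$, which includes all binary grammars, we prove that this exponent is optimal among low-degree estimators.

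## 1 Introduction

A learner that has discovered one level of a hierarchy can use it as the prediction target for the next. The Random Hierarchy Model (RHM) [2] makes the benefit measurable. Its grammar has depth $L$, $v$ symbols per level and $m$ rules per symbol. Networks trained to predict tokens are found to need about $vm^{L+1}$ sentences [3]. Korchinski, Favero and Wyart [1] showed that Iterative Latent Clustering (ILC) needs only $\widetilde O(vm^3)$.

Their theorem leaves two questions. A level has only $vm$ rules, so is the remaining factor $m^2$ necessary? And can the guarantee be made unconditional? It assumes that context vectors are separated, which [1] supports by a heuristic, and it assumes a stable clustering routine.

The answers involve the scale
$$
P_\star:=v\,m^{(3+\alpha)/2},\qquad \alpha:=\min\Big\{1,\frac{\log m}{\log v}\Big\}.
$$
We prove two results.

1. **Efficient recovery from $\widetilde O(P_\star)$ sentences** (Section 3). A polynomial-time algorithm recovers all non-root latents of a random grammar. No balance, separation or stability assumption is made.
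2. **A matching low-degree lower bound** (Section 4). For $m\le v$, an estimator that combines at most $D$ sentences at a time needs $P_\star/\mathrm{poly}(D)$ sentences to correlate with the synonym relation.

Up to logarithmic factors, the comparison is as follows.

| Regime | ILC [1] | This work | Low-degree lower bound |
|---|---|---|---|
| $m=v^{o(1)}$ | $vm^3$ | $vm^{3/2+o(1)}$ | matching |
| $m=\sqrt v$ | $vm^3$ | $vm^{7/4}$ | matching |
| $m=v^\alpha$, $\alpha\le1$ | $vm^3$ | $vm^{(3+\alpha)/2}$ | matching |
| $m>v$ | $vm^3$ | $vm^2$ | not treated |

When $m$ is comparable to $v$ or larger, we use a standard spectral step [11, 12]. The main contributions are the algorithm that goes polynomially below $vm^2$ and the lower bound.

**Related work.** The closest result is the theorem of [1], from which we take the level-by-level scheme and the use of cousins. Supervised learning of the RHM and of its variants is studied in [2, 4, 5]. One level of the RHM is a block model with many communities. For the symmetric block model, Chin, Mossel, Sohn and Wein [7] discovered that the Kesten–Stigum threshold can be crossed efficiently when communities are numerous. Carpentier, Giraud and Verzelen [8] located the resulting barrier using motif counts and low-degree bounds. Those results concern graphs in which members of a community link preferentially to each other. Here the links between communities form an unknown random graph, and the threshold is different. Our trees, caterpillars with evenly spaced leaves, come from the log-density method of Bhaskara, Charikar, Chlamtac, Feige and Vijayaraghavan [6]. Appendix A gives further credits.

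## 2 Preliminaries

**The Random Hierarchy Model.** Fix $L,s\ge2$ and write $n=vm$ and $f=n/v^s$. Independently for each $\ell=0,\dots,L-1$, draw a uniformly random set $\mathcal S_\ell\subseteq[v]^s$ of $n$ *grammatical tuples* and a uniformly random $m$-to-one *parent map* $\sigma_\ell:\mathcal S_\ell\to[v]$. Tuples with the same parent are *synonyms*.

A sentence starts from a uniform root $h^{(L)}_1$. Each symbol $a$ at level $\ell+1$ is replaced, independently, by a uniform element of $\sigma_\ell^{-1}(a)$. This produces the string $h^{(\ell)}$. The learner sees $h^{(0)}$ for $P$ independent sentences from one grammar.

As in [1], *recovering the non-root hierarchy* means finding the synonym classes at levels $0,\dots,L-2$, and hence $h^{(1)},\dots,h^{(L-1)}$, up to renaming the symbols of each level. The law of a sentence does not depend on $\sigma_{L-1}$.

**Cousin counts.** Suppose level $\ell\le L-2$ has been decoded, and write $\sigma=\sigma_\ell$. The first two tuples $T,T'$ of $h^{(\ell)}$ are *cousins*: their parents are siblings. Their law is
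$$
\mathbb P[T=x,T'=y]=\frac{W(\sigma x,\sigma y)}{vm^2},\qquad W(a,b):=v\,\mathbb P\big[h^{(\ell+1)}_1=a,\ h^{(\ell+1)}_2=b\big].
$$
For a batch of sentences, let $A(x,y)$ count those with $(T,T')=(x,y)$. If the expected batch size is $nd$, this *count matrix* has mean
$$
\lambda(x,y)=\frac dm\,W(\sigma x,\sigma y). \tag{1}
$$
If the batch size is Poisson, its entries are independent Poisson variables. Each tuple has about $d$ observed cousins, and ILC works at $d\approx m^2$.

## 3 Recovering the RHM hierarchy from deep contexts

Take $m\ll v$. A tuple has about $m^2$ possible cousins. When $d\ll m$, two synonyms therefore rarely share an observed cousin. However, their cousins are often synonyms of each other, and this can be tested recursively.

**Caterpillar Latent Clustering (CLC).** We maintain a similarity matrix $K$ on tuples, initially all ones. Each update takes two fresh count matrices $A,A'$ and has one of two forms:
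$$
\text{leaf step: } K\leftarrow K\circ(AA'^{\top}),\qquad\qquad \text{spine step: } K\leftarrow AKA'^{\top}. \tag{2}
$$
Here $\circ$ is the entrywise product. A leaf step retains pairs that share a cousin. A spine step scores a pair by the similarity of their cousins.

After $j$ steps, $r$ of them leaf steps, $K(x,y)$ is an inner product of two *deep context vectors*. Each records the leaves of the trees of co-occurrences, of a fixed shape, rooted at its tuple. CLC thresholds $K$, takes a majority over repetitions, and passes the resulting classes to the next level.

**Origin of the exponent.** The following heuristic guides the choice of $j$ and $r$. A pair of synonyms has $d^2$ pairs of cousins, and a fraction $1/m$ of these are again synonyms. Synonyms share a cousin with probability about $d^2/m^2$, and unrelated tuples do so with probability about $d^2/(vm)$. The signal and background in $K$ are thus
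$$
d^{2j}m^{-j-r}\qquad\text{and}\qquad d^{2j}(vm)^{-r}.
$$
The signal exceeds the background when $r/j>\alpha$. It amounts to at least one count when $d^2>m^{1+r/j}$. Together these give $d\approx m^{(1+\alpha)/2}$, that is, $P\approx P_\star$. Spacing the leaf steps evenly keeps both requirements under control at intermediate stages.

**Theoretical sample complexity.**

> **Theorem 1 (Recovery from $\widetilde O(P_\star)$ sentences; informal).** Fix $s$ and let $f$ be bounded away from $1$. Suppose that $v$ and $m$ exceed a fixed power of $\log(Lvm/\delta)$. If
> $$P\ge v\,m^{(3+\alpha)/2}\,\mathrm{polylog}(Lvm/\delta),$$
> then CLC recovers the non-root hierarchy in polynomial time, with probability at least $1-\delta$ over the grammar and the sentences.

The formal statement is Theorem 3 in Appendix B. Its proof shows that synonyms have equal mean context vectors, that non-synonyms have almost orthogonal ones, and that the empirical inner products concentrate.

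## 4 Analysis of low-degree learners

Could another tree, a denser motif, or all $s$ cousins together lower the exponent? We rule this out for all statistics built from few sentences at a time.

**The estimation problem.** Give the learner all rules below level $L-2$ and the set $\mathcal S_{L-2}$, whose elements we number $1,\dots,n$. Ask only for
$$
X=\mathbf 1\{\text{tuples }1\text{ and }2\text{ are synonyms}\}.
$$
An estimator has *degree at most $D$* if it is a sum of arbitrary real functions, each depending on at most $D$ sentences. Polynomials of degree $D$ in any empirical counts are examples. Correlations are taken over the unknown rules and the sentences, for any fixed value of the revealed information.

> **Theorem 2 (Low-degree threshold; informal).** Let $m\le v$. If $P\le P_\star/\mathrm{poly}(D)$, every estimator of degree at most $D$ has squared correlation at most $1/m$ with $X$. Conversely, if $\alpha$ tends to a limit in $(0,1)$, degree $O(\log^2v)$ achieves correlation $1-o(1)$ with $\widetilde O(P_\star)$ sentences.

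For comparison, knowing just one synonym of each tuple already gives squared correlation about $1/m$. The formal statements are Theorem 4 and Proposition 5 in Appendix C. They concern the RHM itself, with exact class sizes and rules drawn without replacement.

**Idea of the proof.** Condition on a few sentences and on the parents of their tuples. Further sentences reveal nothing about those parents unless their rules are in conflict, in a sense made precise below. Inclusion–exclusion reduces the dependence to sets in which every sentence is in conflict. Each sentence in such a set contributes a factor $\mathrm{poly}(D)\sqrt{P/P_\star}$, so the expansion contracts below $P_\star$.

## 5 Conclusion

Latent prediction can recover the RHM hierarchy with an exponent of $m$ between $3/2$ and $2$, in place of $3$. For $m\le v$, the exponent $(3+\alpha)/2$ is also the limit of low-degree methods.

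**Practical implications.** The gain below $vm^2$ comes from chaining co-occurrences across different sentences. It would be interesting to know whether a trained network can acquire the updates (2).

**Limitations.** The results are asymptotic, the logarithmic powers are large and unoptimized, and we report no experiments. A low-degree bound is evidence of computational hardness, but it does not exclude all polynomial-time algorithms. We prove no lower bound for $m>v$. As in [1], the tree is fixed and the grammar is unambiguous.

## References

[1] D. J. Korchinski, A. Favero, M. Wyart. Learn from your own latents and not from tokens: A sample-complexity theory. arXiv:2605.27734, 2026.

[2] F. Cagnetta, L. Petrini, U. M. Tomasini, A. Favero, M. Wyart. How deep neural networks learn compositional data: The random hierarchy model. *Phys. Rev. X* 14:031001, 2024.

[3] F. Cagnetta, M. Wyart. Towards a theory of how the structure of language is acquired by deep neural networks. *NeurIPS*, 2024.

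[4] Y. Ren, Y. Dandi, F. Krzakala, J. D. Lee. Provable learning of random hierarchy models and hierarchical shallow-to-deep chaining. arXiv:2601.19756, 2026.

[5] J. T. Parley, F. Cagnetta, M. Wyart. Deep networks learn to parse uniform-depth context-free languages from local statistics. arXiv:2602.06065, 2026.

[6] A. Bhaskara, M. Charikar, E. Chlamtac, U. Feige, A. Vijayaraghavan. Detecting high log-densities: An $O(n^{1/4})$ approximation for densest $k$-subgraph. *STOC*, 2010.

[7] B. Chin, E. Mossel, Y. Sohn, A. S. Wein. Stochastic block models with many communities and the Kesten–Stigum bound. arXiv:2503.03047, 2025.

[8] A. Carpentier, C. Giraud, N. Verzelen. Phase transition for stochastic block model with more than $\sqrt n$ communities, I and II. arXiv:2509.15822 and arXiv:2511.21526, 2025.

[9] T. Schramm, A. S. Wein. Computational barriers to estimation from low-degree polynomials. *Ann. Statist.* 50, 2022.

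[10] Y. Sohn, A. S. Wein. Sharp phase transitions in estimation with low-degree polynomials. arXiv:2502.14407, 2025.

[11] F. McSherry. Spectral partitioning of random graphs. *FOCS*, 2001.

[12] V. Vu. A simple SVD algorithm for finding hidden partitions. *Combin. Probab. Comput.* 27, 2018.

[13] G. Jeh, J. Widom. SimRank: A measure of structural-context similarity. *KDD*, 2002.

[14] T. Batu, L. Fortnow, R. Rubinfeld, W. D. Smith, P. White. Testing that distributions are close. *FOCS*, 2000.

[15] B. Bukh, D. Conlon. Rational exponents in extremal graph theory. *J. Eur. Math. Soc.* 20, 2018.

[16] M. Brennan, G. Bresler, S. B. Hopkins, J. Li, T. Schramm. Statistical query algorithms and low-degree tests are almost equivalent. *COLT*, 2021.

[17] A. Carpentier, N. Verzelen. The low-degree sample complexity of clustering Gaussian mixtures with more groups than dimensions. arXiv:2611.25163, 2026.

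[18] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 1963.

[19] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 2012.

[20] W. Hoeffding. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* 19, 1948.

## Appendix A. Further related work

**Similarity and motif counts.** The spine step has the form of the SimRank recursion [13]. The leaf step uses the collision statistic of distribution testing [14]. Copies of a balanced tree glued along their leaves appear in [6, 15]. Amplifying motif counts over independent repetitions is done in [8]. Our motifs have logarithmic size, but the recursion (2) counts them in time $\widetilde O(n^3)$ for every $\alpha$.

**Low-degree estimation.** The framework is due to Schramm and Wein [9], and measuring degree by the number of samples follows [16]. Using latent variables to bound the norm of an estimator from below is central to [10]. The last step of our proof resembles the diagonal-dominance argument of [17]. The conflict expansion of Lemma 8 is what handles the dependent rules and parents of the RHM.

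## Appendix B. Proof of Caterpillar Latent Clustering recovery

Fix $s\ge2$ and $f_0<1$. The constants $C,c,c_1>0$ depend only on $s$ and $f_0$, and $C,c$ may change from line to line. For $\delta\in(0,1)$, set
$$
\Lambda=C_0\log(Lvm/\delta),\qquad \varepsilon=\Lambda^{-4},\qquad \gamma=\Lambda^{-2},
$$
where $C_0=C_0(s,f_0)$ is chosen last and sufficiently large. Throughout this appendix,
$$
f\le f_0,\qquad \min\{v,m\}\ge\Lambda^9. \tag{3}
$$
Matrix inequalities are entrywise. We write $I$ for the identity and $J$ for the all-ones matrix.

### B.1 Explicit algorithm

**Sparse test, for $m\le v/\Lambda^{15}$.** Let $r=\lceil\log m\rceil$, and let $j$ be the largest integer with $m^{j/r}\le v/\Lambda^{15}$. Then $r\le j\le2\log v\le\Lambda$. Put
$$
\theta=r/j,\qquad d=\Lambda^3m^{(1+\theta)/2},\qquad \Omega=d^{2j}m^{-j-r}=\Lambda^{6j},\qquad j_b=\lfloor b/\theta\rfloor .
$$
For $b=1,\dots,r$, *block* $b$ consists of steps $j_{b-1}+1,\dots,j_b$ and has length $i_b=j_b-j_{b-1}\ge1$. Its first step is a leaf step, and the others are spine steps.

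Take $2j$ disjoint batches with independent Poisson$(nd)$ sizes and count matrices $A_t,A'_t$. Starting from $K=J$, apply (2) with $A_t,A'_t$ for $t=1,\dots,j$. Set $\widehat K=K/\Omega$, and accept $(x,y)$ if $\widehat K(x,y)>1/2$.

**Dense test, for $m>v/\Lambda^{15}$.** Let $d=\lceil m\Lambda^{17}\rceil$. Take two disjoint batches of exactly $nd$ sentences, with count matrices $A,A'$. Let $\Pi$ project onto the span of the right singular vectors of $A$ with singular value above $\sqrt{d\Lambda}$. Accept $(x,y)$ if the rows of $A'$ satisfy $\|(A'_x-A'_y)\Pi\|^2\le\Lambda^{16.5}d/m$.

> **Algorithm 1 (CLC).** Start from the visible tokens. For $\ell=0,\dots,L-2$:
> 1. Read the first two level-$\ell$ tuples of every sentence, and list the values that occur.
> 2. Run the appropriate test $\lceil\Lambda\rceil$ times on disjoint batches.
> 3. Declare two tuples synonyms if most runs accept them.
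> 4. Name the classes, and replace each tuple by its class to obtain level $\ell+1$.
>
> All levels use the same sentences. Abort if the sentences run out, or if step 3 does not produce $v$ classes of size $m$.

Apart from reading and relabeling the data, each level costs $O(\Lambda^2)$ products or singular value decompositions of $n\times n$ matrices.

### B.2 Regularity of random grammars

Define
$$
\Gamma_i=m^iW^i(W^i)^\top,\qquad \beta_i=\Lambda^6\Big(\frac1m+\frac{m^i}{v}\Big).
$$
Call a grammar *regular* if the following hold at every level $\ell\le L-2$.

- **(R1)** The row and column sums of $W$ lie in $[1-\varepsilon,1+\varepsilon]$. Its nonzero entries lie in $[(1-\varepsilon)/m,\ 4/v+2\Lambda/m]$.
- **(R2)** $\Gamma_i\le(1+\gamma)(I+\beta_iJ)$ for $0\le i\le\Lambda$.
- **(R3)** Any two rows of $W$ are at squared Euclidean distance at least $c_1/m$.

**Lemma 1.** *A random grammar is regular with probability at least $1-\delta/2$.*

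*Proof.* We work downward from $\ell=L-2$. Condition on the rules above $\mathcal S_{\ell+1}$, and let $\pi$ be the law of $h^{(\ell+2)}_1$. We may assume $|v\pi(g)-1|\le\varepsilon$ for all $g$. This is trivial at the root, and otherwise it is the row-sum condition one level up. It suffices to bound the failure probability at level $\ell$ by $Cv^2\Lambda e^{-c\Lambda}$.

For $\nu\in[v]^s$, put $u_\nu=v\pi(\sigma_{\ell+1}\nu)$ if $\nu\in\mathcal S_{\ell+1}$, and $u_\nu=0$ otherwise. Let $N(a,b)$ count the tuples of $\mathcal S_{\ell+1}$ that begin with $(a,b)$. Then
$$
mW(a,b)=\sum_{\nu_1=a,\ \nu_2=b}u_\nu,\qquad (1-\varepsilon)N\le mW\le(1+\varepsilon)N .
$$
The array $u$ is a uniform permutation of a fixed list of numbers in $[0,2]$ with average $f$.

Chernoff bounds remain valid for sampling without replacement [18, Theorem 4]. Thus a sum $Y$ of draws without replacement from a list in $[0,2]$ satisfies
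$$
\mathbb P[|Y-\mathbb EY|\ge y]\le2\exp\big(-cy^2/(\mathbb EY+y)\big). \tag{4}
$$

*(R1).* Each row or column sum of $mW$ has mean $m$. Apply (4) with $y=\varepsilon m$, noting that $\varepsilon^2m\ge\Lambda$. Since $\mathbb EN(a,b)=m/v$, (4) also gives $N(a,b)\le2m/v+\Lambda$. Each of these bounds fails with probability at most $2e^{-c\Lambda}$.

*(R2).* View each $\nu\in[v]^s$ as an arc from $\nu_1$ to $\nu_2$. Then $N$ is the adjacency matrix of the multigraph $\mathcal S_{\ell+1}$. For $1\le t\le\Lambda$, let $Z_t(a,b)$ count pairs of length-$t$ walks in this multigraph, one from $a$ and one from $b$, with the same endpoint and different last arcs.

Put $q=\lceil\Lambda\rceil$ and $M=2tq\le4\Lambda^2$. Any $k$ distinct arcs are all present with probability at most $f^k$. To bound $\mathbb EZ_t^q$, build $q$ such pairs arc by arc, giving weight $f$ to an arc on its first use and weight $1$ afterwards. At each step the tail is determined. Old arcs contribute total weight at most $M$, and new arcs at most $fv^{s-1}=m$.

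Fix the earlier pairs. The choices of the next pair that contain no new arc contribute at most $M^{2t}$. For any other choice, consider its last new arc.

- If its walk continues, the following arc is old, so the head of the new arc is a vertex already seen.
- If its walk ends there, its head is that of the other walk's last arc. That arc is different, so it was first used earlier.

In both cases the head has at most $2M$ possible values, and this step has weight at most $2Mm/v$. Summing over the position of the step, the pair contributes at most
$$
M^{2t}+2t\,\frac{2Mm}{v}(m+M)^{2t-1}\le C\Lambda^4\Big(m^{t-1}+\frac{m^{2t}}v\Big),
$$
where we used $M^2\le m$. The $q$-th power of this quantity bounds $\mathbb EZ_t^q$. By Markov's inequality, $Z_t(a,b)\le C\Lambda^4(m^{t-1}+m^{2t}/v)$ except with probability $e^{-\Lambda}$.

The matrix $N^i(N^i)^\top$ counts pairs of length-$i$ walks with a common endpoint. Remove their longest common suffix, and use that the row sums of $N$ are at most $m(1+\varepsilon)/(1-\varepsilon)$. This gives
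$$
\Gamma_i\le\frac{(1+\varepsilon)^{3i}}{(1-\varepsilon)^i}\Big(I+\sum_{t=1}^i\frac{Z_t}{m^t}\Big)\le(1+\gamma)(I+\beta_iJ).
$$

*(R3).* Fix $a\ne b$. For $z\in[v]^{s-1}$ let $\Delta_z=u_{(a,z)}-u_{(b,z)}$. For $g\in[v]$ put
$$
Y_g=\sum_{z_1=g}\Delta_z=m\big(W(a,g)-W(b,g)\big),\qquad V_g=\sum_{z_1=g}\Delta_z^2 .
$$
Except with probability $Cve^{-c\Lambda}$,
$$
\max_gV_g\le Cm/\Lambda,\qquad \sum_gV_g\ge cm. \tag{5}
$$
The first bound follows from $V_g\le4N(a,g)+4N(b,g)$. For the second, condition on the grammatical tuples that begin with $a$. By (4) we may assume there are at least $m/2$. The other grammatical tuples form a uniform subset of the remaining tuples, of density at most $fv/(v-1)\le(1+f_0)/2$. By (4) again, at least $cm$ values of $z$ have $(a,z)$ grammatical and $(b,z)$ not. Each has $\Delta_z^2\ge1/4$.

Swapping $u_{(a,z)}$ with $u_{(b,z)}$ preserves the law of $u$. Hence, given all $|\Delta_z|$, the nonzero $\Delta_z$ have independent fair signs. The $Y_g$ are then independent, with $\mathbb EY_g^2=V_g$ and $\mathbb EY_g^4\le3V_g^2$. The Paley–Zygmund inequality gives $\mathbb P[Y_g^2\ge V_g/2]\ge1/12$. Under (5), a Chernoff bound for $\sum_gV_g\mathbf 1\{Y_g^2\ge V_g/2\}$ yields $\sum_gY_g^2\ge c_1m$, except with probability $e^{-c\Lambda}$. ∎

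### B.3 Theorem and proof

**Theorem 3 (Recovery).** *Assume (3) and $P\ge\Lambda^{26}P_\star$. If $m\le v/\Lambda^{15}$, it suffices that $P\ge\Lambda^{13}P_\star$. For every regular grammar, Algorithm 1 recovers the non-root hierarchy with probability at least $1-\delta/2$. For a random grammar it therefore succeeds with probability at least $1-\delta$.*

Fix a regular grammar and a level, and suppose that the true tuples at that level are available. Lemmas 2–4 concern the sparse test.

**Deep context vectors.** Build a tree with edges $1,\dots,j$, starting from a single current vertex. A leaf step attaches a leaf below the current vertex. A spine step adds a vertex above it, which becomes current. The final current vertex is the root. Let $t^-$ and $t^+$ be the upper and lower endpoints of edge $t$.

Summing over labelings $\xi$ of the vertices by tuples, with the root labeled $x$, define
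$$
\widehat\Phi(x)=\sum_\xi\ \prod_{t=1}^jA_t(\xi_{t^-},\xi_{t^+})\ e_{\xi|_{\rm leaves}}\in\mathbb R^{n^r},
$$
where $e$ denotes a standard basis vector. Define $\widehat\Phi'$ likewise from the $A'_t$. Expanding (2) gives
$$
\Omega\,\widehat K(x,y)=\langle\widehat\Phi(x),\widehat\Phi'(y)\rangle .
$$
By independence of the batches, the mean $\Phi(x)=\mathbb E\widehat\Phi(x)$ is obtained by replacing each $A_t$ with $\lambda$.

**Non-synonyms have almost orthogonal contexts.** Define $v\times v$ matrices by $G_0=J$ and
$$
G_t=G_{t-1}\circ\Gamma_1\ \ \text{(leaf step)},\qquad G_t=mWG_{t-1}W^\top\ \ \text{(spine step)}.
$$
Two labelings that agree on the leaves and have prescribed roots contain $2j-r$ free tuples. Given its parent, each free tuple has $m$ possible values. So (1) gives
$$
\langle\Phi(x),\Phi(y)\rangle=(d/m)^{2j}\,m^{2j-r}\,m^{-j}\,G_j(\sigma x,\sigma y)=\Omega\,G_j(\sigma x,\sigma y). \tag{6}
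$$

**Lemma 2.** *For $1\le t\le j$, every entry of $G_t-I$ has absolute value at most $C/\Lambda$.*

*Proof.* By (R1), $\Gamma_1(a,a)=m\sum_bW(a,b)^2\ge(1-\varepsilon)^2$. Either kind of step multiplies the smallest diagonal entry by at least this factor. Hence $G_t\ge(1-\varepsilon)^{2j}I$.

For the upper bound, set $\eta_0=1$ and
$$
\eta_b=\beta_{i_b-1}+\eta_{b-1}\beta_{i_b}=\frac{\Lambda^6}m(1+\eta_{b-1})+\Lambda^6\,\frac{m^{i_b}}v\Big(\frac1m+\eta_{b-1}\Big).
$$
Let $z_b=m^{j_b-b/\theta}\in(1/m,1]$. The choice of $j$ gives $m^{i_b}/v\le\Lambda^{-15}z_b/z_{b-1}$. Suppose $\eta_{b-1}\le\min\{1,3\Lambda^6z_{b-1}\}$, as holds for $b=1$. Then
$$
\eta_b\le\frac{2\Lambda^6}m+4\Lambda^{-3}z_b\le\min\{\gamma,\ 3\Lambda^6z_b\}.
$$
By induction, $\eta_b\le\gamma$ for every $b\ge1$.

We claim that $G_t\le(1+\gamma)^{4b}(I+\eta_bJ)$ throughout block $b$. In block 1 we have $G_t=\Gamma_t$, and (R2) applies.

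Let $b\ge2$. Since $\beta_1\le\gamma$, we have $I\circ\Gamma_1\le(1+\gamma)^2I$. Both kinds of step are monotone, and a spine step sends $\Gamma_i$ to $\Gamma_{i+1}$. After $i$ steps of block $b$, with $1\le i\le i_b$, we therefore have
$$
G_t\le(1+\gamma)^{4b-4}\big[(1+\gamma)^2\Gamma_{i-1}+\eta_{b-1}\Gamma_i\big]\le(1+\gamma)^{4b-1}\big[(1+\eta_{b-1})I+\eta_bJ\big].
$$
This proves the claim. The lemma follows because $r\le\Lambda$. ∎

**Concentration of inner products.** The even spacing of the leaves has a second consequence.

**Lemma 3.** *A connected set of $k$ edges contains at most $\theta k+1$ leaf edges. If it touches the root, it contains at most $\theta k$.*

*Proof.* Suppose it has $\rho\ge1$ leaf edges, the first in block $b'$ and the last in block $b$. It then contains all spine edges of blocks $b',\dots,b-1$. Since $b-b'\ge\rho-1$,
$$
k\ge\rho+j_{b-1}-j_{b'-1}-(b-b')\ge\rho-1+(b-b')(1/\theta-1)\ge(\rho-1)/\theta .
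$$
If it touches the root, it contains the spine edges of blocks $b',\dots,r$. Then $k\ge\rho+(r-b'+1)(1/\theta-1)\ge\rho/\theta$. ∎

**Lemma 4.** *For all $x,y$, $\operatorname{Var}\widehat K(x,y)\le C/\Lambda$.*

*Proof.* Let $\Sigma_x$ be the covariance matrix of $\widehat\Phi(x)$. For index pairs $w,w'$, the Poisson entries satisfy
$$
\mathbb E[A_t(w)A_t(w')]=\lambda(w)\lambda(w')+\mathbf 1\{w=w'\}\lambda(w).
$$
Multiplying over $t$ gives
$$
\Sigma_x=\sum_{\emptyset\ne S\subseteq[j]}\Sigma_{x,S},\qquad \Sigma_{x,S}=\sum_\zeta\frac{\Phi_\zeta\Phi_\zeta^\top}{\lambda(\zeta)} .
$$
Here $\zeta$ ranges over labelings of the endpoints of $S$ with $\lambda(\zeta):=\prod_{t\in S}\lambda(\zeta_{t^-},\zeta_{t^+})>0$. The vector $\Phi_\zeta$ is the part of the sum defining $\Phi(x)$ in which $\xi$ extends $\zeta$.

The $\Phi_\zeta$ are nonnegative and sum to $\Phi(x)$. By (R1), $\lambda(\zeta)\ge(d/2m^2)^{|S|}$. Hence
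$$
\|\Sigma_{x,S}\|_F^2=\sum_{\zeta,\zeta'}\frac{\langle\Phi_\zeta,\Phi_{\zeta'}\rangle^2}{\lambda(\zeta)\lambda(\zeta')}\le\Big(\frac{2m^2}d\Big)^{2|S|}\|\Phi(x)\|^2\max_\zeta\|\Phi_\zeta\|^2. \tag{7}
$$

We compute $\|\Phi_\zeta\|^2$ as in (6), with two changes.

First, fewer tuples are free. A component of $S$ with $k$ edges, $\rho$ of them leaf edges, fixes $2k-\rho$ of the free tuples if it touches the root, and $2k+2-\rho$ otherwise. By Lemma 3, at least $(2-\theta)|S|$ tuples are fixed in total. Each removes a factor $m$.

Second, the parents are prescribed at both ends of each edge $t\in S$, say $a$ above and $b$ below. The recursion for $G$ is replaced by one for $\widetilde G$. It is unchanged for $t\notin S$, while for $t\in S$
$$
\widetilde G_t=mW(a,b)^2\,\widetilde G_{t-1}(g,g)\,e_ae_a^\top ,
$$
with $g=a$ for a leaf step and $g=b$ for a spine step. By (R1), $mW(a,b)^2\le C\Lambda^2/m$. By Lemma 2, the diagonal entries of every $G_t$ lie in $[1/2,2]$. Induction on $t$ gives $\widetilde G_t\le(C\Lambda^2/m)^{|S\cap[t]|}G_t$.

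Together these give $\|\Phi_\zeta\|^2\le2\Omega\,(C\Lambda^2m^{\theta-3})^{|S|}$. Also $\|\Phi(x)\|^2\le2\Omega$. Substituting in (7),
$$
\|\Sigma_{x,S}\|_F^2\le4\Omega^2\Big(\frac{C\Lambda^2m^{1+\theta}}{d^2}\Big)^{|S|}=4\Omega^2(C\Lambda^{-4})^{|S|}.
$$
Summing over $S$ yields $\|\Sigma_x\|_F\le2\Omega\big[(1+C\Lambda^{-2})^j-1\big]\le C\Omega/\Lambda$. Finally, $\widehat\Phi$ and $\widehat\Phi'$ are independent, so
$$
\Omega^2\operatorname{Var}\widehat K(x,y)=\operatorname{tr}(\Sigma_x\Sigma_y)+\Phi(x)^\top\Sigma_y\Phi(x)+\Phi(y)^\top\Sigma_x\Phi(y)\le C\Omega^2/\Lambda .\qquad∎
$$

**The dense range.** The following argument is that of [11, 12].

**Lemma 5.** *If $m>v/\Lambda^{15}$, the dense test classifies each pair correctly with probability at least $0.9$.*

*Proof.* The matrix Bernstein inequality [19, Theorem 1.6] states that independent centered $n\times n$ matrices $Z_i$ with $\|Z_i\|\le R$ satisfy
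$$
\mathbb P\Big[\Big\|\sum Z_i\Big\|\ge y\Big]\le2n\exp\Big(-\frac{y^2/2}{V+Ry/3}\Big),
$$
where $V=\max\{\|\sum\mathbb EZ_iZ_i^\top\|,\|\sum\mathbb EZ_i^\top Z_i\|\}$. Apply it to the centered matrices $e_Te_{T'}^\top$. Here $R=2$, and $V\le2d$ by (R1). Thus $\|A-\lambda\|\le\sqrt{d\Lambda}$ with probability at least $0.99$.

Condition on such an $A$. Since $\lambda$ has rank at most $v$, so does $\Pi$, and $\|\lambda(I-\Pi)\|\le2\sqrt{d\Lambda}$. Each row of $\lambda$ is repeated $m$ times, so $\|\lambda_x(I-\Pi)\|^2\le4d\Lambda/m$. For the second batch,
$$
\mathbb E\|(A'_x-\lambda_x)\Pi\|^2\le\sum_y\lambda(x,y)\Pi_{yy}\le v\max\lambda\le C\Lambda^{16}d/m .
$$
By Markov's inequality, with overall probability at least $0.9$, both $A'_x\Pi$ and $A'_y\Pi$ are within squared distance $C\Lambda^{16}d/m$ of $\lambda_x$ and $\lambda_y$ respectively. Synonyms have $\lambda_x=\lambda_y$. For non-synonyms, (R3) gives $\|\lambda_x-\lambda_y\|^2\ge c_1d^2/m^2\ge c_1\Lambda^{17}d/m$. The threshold separates the two cases. ∎

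**Proof of Theorem 3.** We first count sentences. In the sparse case, let $w=m^{1/\theta}$. Then $m\le w\le v$, and maximality of $j$ gives $v/w\le e\Lambda^{15}$. Therefore
$$
(\theta-\alpha)\log m=\frac{(\log m)^2}{\log w\,\log v}\,\log\frac vw\le\log(e\Lambda^{15}).
$$
The number of sentences requested at one level is Poisson with mean
$$
2j\lceil\Lambda\rceil nd\le C\Lambda^{12.5}P_\star\le P/2 .
$$
It exceeds $P$ with probability at most $e^{-cP}$.

In the dense case, $vm^2/P_\star=m^{(1-\alpha)/2}\le v^{(1-\alpha)/2}\le\Lambda^{7.5}$. At most $C\Lambda^{25.5}P_\star\le P$ sentences are used.

Now imagine running the tests at every level on the true tuples, with an unlimited supply of sentences. Each run classifies each pair correctly with probability at least $0.9$. In the sparse case this follows from (6), Lemmas 2 and 4, and Chebyshev's inequality. In the dense case it is Lemma 5. A majority vote therefore errs with probability at most $e^{-c\Lambda}$. By (R1), a given grammatical tuple is missed by the first $P$ sentences with probability at most $e^{-P/2n}$.

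By a union bound, with probability at least $1-\delta/2$ no level runs out of sentences, misses a tuple or misclassifies a pair.

The tests do not depend on the names of the symbols. On this event, if level $\ell$ is decoded correctly up to renaming, the algorithm makes the same decisions as the imagined run, and so decodes level $\ell+1$ correctly. Induction from the visible level proves the claim for regular grammars. Lemma 1 gives the claim for random ones. ∎

## Appendix C. Proof of the low-degree threshold

### C.1 Formal setting

Write $\sigma=\sigma_{L-2}:[n]\to[v]$ and $\mathcal S=\mathcal S_{L-1}$. Given the revealed information, they are independent and uniform. We call the elements of $\mathcal S$ *rules*.

Each sentence can be parsed into its $s$ tuples at level $L-2$, giving a vector $t\in[n]^s$. Its rule $\sigma(t)$, taken coordinatewise, is uniform on $\mathcal S$. Given the rule, the coordinates of $t$ are independent and uniform in their classes.

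Given $t$, the sentence is independent of $(\sigma,\mathcal S)$. Replace an estimator by its conditional expectation given $t^1,\dots,t^P$. This preserves its covariance with $X$ and increases neither its degree nor its variance. We therefore identify sentences with these vectors.

### C.2 Theorem and proof

**Theorem 4 (Low-degree lower bound).** *For each $s\ge2$ there is a constant $C_s$ with the following property. Let $2\le m\le v$, $D\ge1$ and $vm\le P\le P_\star/(2D)^{C_s}$. Then every nonconstant estimator $F$ of degree at most $D$ satisfies*
$$
\operatorname{Corr}(F,X)^2\le(2D)^{C_s}\,\frac P{P_\star}\cdot\frac1m .
$$

Put $a=sD+2$. The hypothesis implies $m\ge(2D)^{C_s}$, so we may assume $v\ge m\ge2a$ and $P\ge D$. Below, $B_1$ and $B_2$ denote quantities of the form $(2D)^C$, with $C$ depending only on $s$.

Center and scale $F$. Then average it over permutations of the sentences and over relabelings of the tuples $3,\dots,n$. Averaging preserves the covariance with $X$ and does not increase the variance. It thus suffices to bound $\operatorname{Cov}(F,X)^2/\operatorname{Var}X$ when
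$$
\mathbb EF^2\le1,\qquad F=\binom PD^{-1}\sum_{|I|=D}\phi\big((t^i)_{i\in I}\big),
$$
with $\phi$ symmetric in its arguments and invariant under those relabelings. From now on, $\phi$ stands for $\phi(t^1,\dots,t^D)$.

**Shapes and types.** For $0\le k\le D$, consider the list $(1,2,t^1_1,\dots,t^k_s)$, which has at most $a$ entries. Its *shape* records which entries are equal. Its *type* records the shape and also which entries are synonyms. We call $k$ the length.

For a type $\tau$ of positive probability, define
$$
p(\tau)=\mathbb P[\tau],\qquad h(\tau)=\mathbb E[\phi\mid\tau].
$$
Let $\tau^*$ be a most likely type with the same shape as $\tau$, and put $p^*(\tau)=p(\tau^*)$.

A *realization* of $\tau$ specifies $t^1,\dots,t^k$ and the parents of all listed tuples. Any two realizations differ by relabelings of $\{3,\dots,n\}$ and $[v]$. Given any one of them, $\phi$ therefore has mean $h(\tau)$, and a longer type $\tau'$ extending $\tau$ has probability $p(\tau')/p(\tau)$.

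**Lemma 6.** *If $\tau$ has length $k$, then $p(\tau)h(\tau)^2\le P^k$.*

*Proof.* Condition on $(\sigma,\mathcal S)$, so that the sentences are independent. Let $\phi=\sum_{I\subseteq[D]}g_{|I|}((t^i)_{i\in I})$ be the orthogonal Hoeffding decomposition [20]. Under this conditioning,
$$
\mathbb EF^2=\sum_{i=0}^D\binom Di^2\binom Pi^{-1}\|g_i\|^2,\qquad
\mathbb E\big(\mathbb E[\phi\mid t^1,\dots,t^k]\big)^2=\sum_{i=0}^k\binom ki\|g_i\|^2 .
$$
The second expression is at most $P^k$ times the first. Average over $(\sigma,\mathcal S)$ and apply Jensen's inequality. ∎

Say that $\tau'$ is an *$(e,\rho)$-extension* of $\tau$ if it adds $e$ sentences and exactly $\rho$ of the $se$ added entries equal an earlier entry of the list.

**Lemma 7.** *An $(e,\rho)$-extension satisfies $p^*(\tau')\ge2^{-(s+1)e}\,n^{-\rho}\,p^*(\tau)$.*

*Proof.* Consider a type of length $k$ with $w$ distinct rules and $u$ classes, containing $q_1,\dots,q_u$ distinct tuples. With $(x)_q$ the falling factorial, counting realizations shows that its probability is
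$$
\frac{(v)_u\prod_i(m)_{q_i}}{n(n-1)}\cdot\frac{(n)_w}{(v^s)_w}\cdot(nm^s)^{-k}.
$$
Extend $\tau^*$ to the shape of $\tau'$ by giving each of the $se-\rho$ new tuples a new class of its own. Each new tuple multiplies the expression by at least $(v-a)m\ge n/2$. Each new sentence multiplies it by at least $(f/2)/(nm^s)=n^{-s}/2$. ∎

**Parents matter only through conflicts.**

**Lemma 8.** *For each type $\tau$ there is a number $h_0$, depending only on the shape of $\tau$, such that*
$$
|h(\tau)-h_0|\le\sum_{\tau'}(2D)^e\,b(\tau')\,|h(\tau')| .
$$
*The sum runs over all $(e,\rho)$-extensions of $\tau$ with $e\ge1$, and*
$$
0\le b(\tau')\le\min\Big\{\frac{p(\tau')}{p(\tau)},\ \Big(\frac{B_1\sqrt m}n\Big)^em^{-\rho}\Big\}. \tag{8}
$$

*Proof.* Fix sentences $t^1,\dots,t^k$ of the given shape. Condition throughout on a realization of $\tau$ that has these sentences and in which all listed tuples have parents in $[a]$.

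Let $\mathcal R$ be the set of rules of these sentences. Their likelihood is $(nm^s)^{-k}\mathbf 1\{\mathcal R\subseteq\mathcal S\}$. Hence $\sigma$ and $\mathcal S$ remain independent. The map $\sigma$ is uniform subject to the prescribed parents, and $\mathcal S$ is uniform subject to containing $\mathcal R$.

*Step 1: two objects whose law does not depend on the type.* Let $\bar\sigma$ be $\sigma$ with every value in $[a]$ replaced by a single symbol $*$. It is uniform among maps whose $*$-fiber has size $am$ and contains the listed tuples, and whose other fibers have size $m$. This law does not involve the prescribed parents.

Next we construct a subset $\mathcal S'\subset\mathcal S$ of size $n-D$. Independently of everything else, draw $\mathcal R'$ with the law of $\mathcal U\cap\mathcal R$, where $\mathcal U$ is a uniform $(n-D)$-subset of $[v]^s$. Add to $\mathcal R'$ a uniform subset of $\mathcal S\setminus\mathcal R$ of size $n-D-|\mathcal R'|$. This is possible because $|\mathcal R|\le D$. The resulting $\mathcal S'$ is a uniform $(n-D)$-subset of $[v]^s$, independent of $\sigma$.

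*Step 2: the conflict-free part.* For $I\subseteq I_0:=\{k+1,\dots,D\}$, say that $i\in I$ is *in conflict within $I$* if either

- $\sigma(t^i)\notin\mathcal S'$, or
- $\bar\sigma(t^i)$ contains a $*$ and equals $\bar\sigma(t^{i'})$ for another $i'\in I$.

Let $\chi_I$ be the indicator that no element of $I$ is in conflict within $I$. Let $\mathcal E_I$ be the event that all of them are. Define $h_0=\mathbb E[\phi\,\chi_{I_0}]$.

Fix $\sigma$ and values $(y^i)_{i\in I_0}$. Consider the probability that the remaining sentences take these values and $\chi_{I_0}=1$. It is zero if two of the $\bar\sigma(y^i)$ coincide and contain a $*$. Otherwise it equals
$$
(nm^s)^{-(D-k)}\,\frac{(n-D)_w}{(v^s)_w},
$$
where $w$ is the number of distinct $\sigma(y^i)$. In this case $w$ is also the number of distinct $\bar\sigma(y^i)$. The probability thus depends on $\sigma$ only through $\bar\sigma$. By Step 1, $h_0$ depends only on the shape.

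*Step 3: inclusion–exclusion.* Put $\omega_I=\sum_{I'\subseteq I}(-1)^{|I\setminus I'|}\chi_{I'}$. Then $\chi_{I_0}=\sum_{I\subseteq I_0}\omega_I$ and $\omega_\emptyset=1$, so
$$
h_0-h(\tau)=\sum_{I\ne\emptyset}\mathbb E[\phi\,\omega_I].
$$
If some $i\in I$ is not in conflict within $I$, then $\chi_{I'\cup\{i\}}=\chi_{I'}$ for all $I'\subseteq I$, and $\omega_I=0$. Hence $|\omega_I|\le2^{|I|}\mathbf 1_{\mathcal E_I}$.

There are at most $D^e$ sets of size $e$. By exchangeability, each contributes the same amount as $I=\{k+1,\dots,k+e\}$. Let $\mathcal F$ be generated by the first $k+e$ sentences and the parents of their tuples.

The variable $\omega_I$ is determined by $\mathcal F$ and the indicators $\mathbf 1\{\sigma(t^i)\in\mathcal S'\}$ for $i\in I$. Given $\sigma$, $\mathcal S$ and all sentences, the law of these indicators depends only on $\mathcal R$ and the rules $\sigma(t^i)$, $i\in I$. This follows from the construction of $\mathcal S'$, since the size of $\mathcal S\setminus\mathcal R$ is fixed. So $\omega_I$ and $\phi$ are conditionally independent given $\mathcal F$.

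Also $\mathbb E[\phi\mid\mathcal F]=h(\tau')$, where $\tau'$ is the type of the first $k+e$ sentences. The stated inequality follows with $b(\tau')=\mathbb P[\tau'\text{ and }\mathcal E_I]$. This definition gives the first bound in (8).

*Step 4: the probability of conflicts.* Condition on $\sigma,\mathcal S,\mathcal S'$ and the rules of the new sentences, which determine $\mathcal E_I$. Each new entry then equals a specified earlier entry with conditional probability at most $1/m$. Hence $b(\tau')\le m^{-\rho}\,\mathbb P[\mathcal E_I]$.

Let $M$ count the rules in $\mathcal S$ with a coordinate in $[a]$. There are at most $sav^{s-1}$ candidates, and any $q$ distinct candidates outside $\mathcal R$ are all present with probability at most $f^q$. Expanding the power gives
$$
\mathbb EM^q\le(2D+sam)^q\qquad(q\le D).
$$

Call $i\in I$ a *leader* if $\bar\sigma(t^i)$ contains a $*$, has not occurred earlier in $I$, and occurs again later in $I$. There are at most $e/2$ leaders, and the rule of each is one of the $M$ rules just counted.

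On $\mathcal E_I$, every other sentence either has its rule in $\mathcal S\setminus\mathcal S'$ or repeats an earlier value of $\bar\sigma(t^i)$. Given the earlier rules, this leaves it at most $D+Da^s$ choices. Given $\mathcal S$ and $\mathcal S'$, the new rules are independent and uniform on $\mathcal S$. Summing over the set of leaders,
$$
\mathbb P[\mathcal E_I]\le n^{-e}\sum_{q\le e/2}\binom eq\,\mathbb EM^q\,(D+Da^s)^{e-q}\le\Big(\frac{B_1\sqrt m}n\Big)^e.\qquad∎
$$

**Proof of Theorem 4.** For a type of length $k$, define the weight
$$
\Psi(\tau)=P^{k/2}\,p(\tau)^{-(1-\alpha)/2}\,p^*(\tau)^{-\alpha/2}.
$$
Because $m=v^\alpha$, we have the two identities
$$
n^\alpha=m^{1+\alpha},\qquad (\sqrt m/n)^{1+\alpha}=1/P_\star. \tag{9}
$$

Consider an $(e,\rho)$-extension $\tau'$. Apply the first bound of (8) together with Lemma 7, and then the second bound of (8):
$$
b(\tau')\frac{\Psi(\tau')}{\Psi(\tau)}\le P^{e/2}\,b(\tau')^{(1+\alpha)/2}\big(2^{(s+1)e}n^\rho\big)^{\alpha/2}\le\Big(2^{s+1}B_1\sqrt{P/P_\star}\Big)^e .
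$$
The dependence on $\rho$ has cancelled exactly, by (9).

Each added entry repeats an earlier tuple, joins an earlier class, or starts a new class. So there are at most $(2a)^{se}$ extensions by $e$ sentences, and
$$
\sum_{\tau'}(2D)^e\,b(\tau')\Psi(\tau')\le\Psi(\tau)\sum_{e\ge1}\Big(B_2\sqrt{P/P_\star}\Big)^e\le\eta\,\Psi(\tau),\qquad \eta:=2B_2\sqrt{P/P_\star}.
$$
Here we choose $C_s$ with $(2D)^{C_s}\ge64B_2^2$, which ensures $\eta\le1/4$.

Let $H$ be the maximum of $|h(\tau)|/\Psi(\tau)$ over the finitely many types. The types $\tau$ and $\tau^*$ share the same $h_0$, and $\Psi(\tau^*)\le\Psi(\tau)$. Lemma 8 therefore gives
$$
|h(\tau)-h(\tau^*)|\le2\eta H\,\Psi(\tau). \tag{10}
$$
Lemma 6 gives $|h(\tau^*)|\le\Psi(\tau^*)\le\Psi(\tau)$. Hence $H\le1+2\eta H$, and so $H\le2$.

There are two types of length zero: $\tau_1=\{X=1\}$, of probability $p_1=(m-1)/(n-1)\le1/v$, and $\tau_1^*=\{X=0\}$. Their values of $h$ are the conditional means of $F$. By (10),
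$$
\frac{\operatorname{Cov}(F,X)^2}{\operatorname{Var}X}=p_1(1-p_1)\big(h(\tau_1)-h(\tau_1^*)\big)^2\le16\eta^2\,p_1^\alpha(1-p_1)^{1-\alpha}\le\frac{64B_2^2}m\cdot\frac P{P_\star}.\qquad∎
$$

### C.3 The threshold is attained at low degree

**Proposition 5.** *Fix $s$, and let $v\to\infty$ with $\alpha$ tending to a limit in $(0,1)$. With $P=P_\star\,\mathrm{polylog}(v)$ sentences, some estimator of degree $O(\log^2v)$ has correlation $1-o(1)$ with $X$.*

*Proof.* The revealed information reduces the problem to $L=2$. Apply Appendix B with $\delta=\exp(-\log^4v)$ and $P=\lceil\Lambda^{13}P_\star\rceil$. Then $\Lambda\asymp\log^4v$. For large $v$, condition (3) holds and we are in the sparse case.

Let $q=\lceil\log v\rceil$, and let $F$ be the product of $q$ copies of $\widehat K(1,2)$ computed on disjoint batches. Set $F=0$ if these require more than $P$ sentences. Given the batch sizes, $F$ has degree at most $2jq=O(\log^2v)$, and $0\le F\le P^{2jq}$.

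For a regular grammar, (6) and Lemmas 2 and 4 show that each copy has mean and second moment $X+O(1/\Lambda)$. The mean squared error of the untruncated product is therefore $O(q/\Lambda)=o(1)$ when $X=1$, an event of probability at most $1/v$. When $X=0$ it is at most $(C/\Lambda)^q=o(1/v)$.

Running out of sentences adds at most $e^{-cP}$ to the error. Irregular grammars add at most $\delta P^{4jq}=o(1/v)$. Thus $\mathbb E(F-X)^2=o(1/v)=o(\operatorname{Var}X)$.

Averaging over the batch sizes gives a deterministic estimator with no larger degree or error. Its correlation with $X$ tends to $1$. ∎
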